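\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newcommand{\XX}{\mathbb{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mone}{M_{\mathrm{one}}}
\newcommand{\Mall}{M_{\mathrm{all}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Evaluating Treatment Effects under Contagion\\ using One Group Test per Pool}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pooled surveillance is often carried out in households, dormitories and wards, whose members infect one another. Inverse probability weighting remains valid under such interference, but its variance grows exponentially with the pool size $N$. We determine how many pools are really needed when the contact network and the transmission process are unknown, assuming that a person's treatment affects others only through that person's infection. Pools are independent, treatments are unconfounded and independent given covariates with known propensities bounded away from 0 and 1, and the accuracy of the assay is known. The target is the probability of at most $s$ cases in a pool under a new policy whose treatment probabilities are also bounded away from 0 and 1. Treating everyone or no one is covered too if the treatment is protective with efficacy bounded below one. For error $\eps$, put $t=s+\log(1/\eps)$. We show that $\exp\{Ct\log(2+N/t)\}$ pools suffice, with one imperfect pooled test in each. If the policy changes the treatment probability of a stratum of positive relative size, then $\exp\{ct\log(2+N/t)\}$ pools are necessary, even when every infection status is observed without error. For fixed $s$, $\eps\to0$ and $N/\log(1/\eps)\to\infty$, the leading constant is given by the largest hyperbolic distance between the observed and target treatment probabilities, provided such a stratum attains it. The constant is the same for one test as for complete data. For expected case counts, the exponential cost disappears when outbreak sizes have exponential tails and is unavoidable in general.
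\end{abstract}

\section{Introduction}\label{sec:intro}

Group testing, which goes back to Dorfman \cite{dorfman}, applies a single assay to the combined specimens of several people. It saves tests when infection is rare, and with an imperfect assay it can even estimate prevalence more accurately than individual testing \cite{tu}. During an outbreak, the convenient pools are people who live or work together. These are also the people most likely to infect one another, so vaccinating one member of a pool changes the risk of the rest.

Recent work on group testing with transmission concerns finding the infected or reconstructing the outbreak \cite{li,mishra}. Maung and Zheng \cite{maung} asked instead whether pooled data can reveal the causal effect of a treatment. They weight each pool by the product of its members' inverse propensity scores and assume that the members are independent. The bias in their simulations grows with the pool size, and they leave interference within pools as an open direction.

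The literature on interference offers three routes. Product weights are valid under arbitrary interference within groups \cite{hudgens,tchetgen}, but their variance is exponential in the group size; see \cite{he,karwa} for recent frameworks and minimax results. The variance becomes polynomial if outcomes are assumed to be polynomials of low degree in the treatments \cite{swaminathan,cortez}. An epidemic does not satisfy this assumption, and neither does the result of a pooled test. Finally, one can fit a transmission model \cite{longini} or use infection times \cite{cai}, which a pooled test does not record. Simple contrasts of attack rates are no substitute, as they can have the wrong sign even in randomized trials \cite{eck}. It has therefore been unclear whether the effect of a policy can be learned in large pools without a model of transmission.

This paper shows that it can, and determines the cost. We use one feature of contagion: the treatment of a person matters to others only through that person's infection. Consider the probability that a pool of size $N$ has at most $s$ cases under a new policy. We assume independent pools, unconfounded and conditionally independent treatments, and known propensities and assay accuracy. Conditions (A1)--(A3) below add overlap, a target policy in the interior of an explicit domain, and a stratum in which the policy differs from current practice. The number $M$ of pools needed for error $\eps$ then satisfies
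\[
\log M\asymp t\log(2+N/t),\qquad t=s+\log(1/\eps),
\]
uniformly over $0\le s<N$ and small $\eps$ (Theorem~\ref{thm:main}). For fixed $s$ and $\eps$ the cost is polynomial in $N$. The upper bound uses one imperfect test per pool, while the lower bound allows error-free diagnosis of everyone. For large pools and $s=o(\log(1/\eps))$, the two bounds have the same leading constant when the stratum is the least favorable one (Theorem~\ref{thm:sharp}). The average treatment effect of \cite{maung} is also estimable at polynomial cost if outbreak sizes have exponential tails and the treatment is protective but imperfect (Corollary~\ref{cor:mean}).

The proofs draw on several known ideas. Household models have long used the fact that a group is free of infection exactly when nobody is infected from outside \cite{longini}. Our key inequality treats an outbreak as a decision tree, and is related to the rank of a tree \cite{ehrenfeucht} and to bounds on its Fourier coefficients \cite{kushilevitz}. Truncating a Taylor series after a conformal change of variable is a classical device, used for partition functions in \cite{barvinok}. The closest statistical precedent is lossy population recovery \cite{moitra,psw}, also solved by complex analysis. It corresponds to dependent members with no transmission, tested individually without error, and its cost does not depend on $N$. Our lower bound shows that this is no longer true under contagion.

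Section~\ref{sec:data} describes the data and Section~\ref{sec:frame} the causal framework. Section~\ref{sec:est} constructs the estimator, and Section~\ref{sec:opt} establishes its optimality. Section~\ref{sec:ex} works out examples and Section~\ref{sec:disc} discusses limitations. All proofs are in the appendices.

\section{Methodology}

\subsection{Group Testing Data}\label{sec:data}

We observe $M$ independent and identically distributed pools of $N$ members. A pool has baseline covariates $\XX$, treatments $\bA=(A_1,\dots,A_N)\in\{0,1\}^N$, and latent infection statuses $Y_1,\dots,Y_N$ at the time of testing. Infected members are called \emph{cases}, and $K=\sum_jY_j$ is their number.

A test may be applied to any subset of a pool. Conditionally on everything else, it is positive with probability $S_e$ if the subset contains a case and with probability $1-S_p$ otherwise. The empty subset is a blank specimen. As in \cite{maung}, there is no dilution and $S_e,S_p$ are known. We assume $S_e+S_p>1$.

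We compare two regimes, in both of which $\XX$ and $\bA$ are observed. With \emph{one test}, a single, possibly random, subset of each pool is tested. With \emph{complete data}, all the $Y_j$ are observed. Any adaptive testing protocol can be simulated from complete data, so lower bounds for complete data apply in particular to the retesting of positive groups.

\subsection{Treatment Evaluation Framework under Contagion}\label{sec:frame}

Let $U$ collect the unobserved features of a pool, such as its contact network, shared exposures, frailties and chance events. Its law given $\XX$ is arbitrary. To express a bound on the efficacy of the treatment, fix a known $\beta\in(0,1]$ and let $\xi_1,\dots,\xi_N$ be unobserved independent Bernoulli$(\beta)$ variables, independent of $(\XX,U)$. The treatment can alter the susceptibility of member $j$ only if $\xi_j=1$. Taking $\beta=1$ imposes no bound.

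An \emph{exposure} is a pair $(j,T)$, where $j$ is not yet a case and $T$ is a nonempty subset of $\{0,1\}$. Under the treatment vector $\ba$, it makes $j$ a case if and only if $a_j\xi_j\in T$. We assume the following throughout.

\begin{itemize}
\item[(C1)] \textit{Contagion}: Under each $\ba$, the pool starts with no cases and undergoes a finite sequence of exposures. The next exposure, or the decision to stop, is a function of $(\XX,U)$, the results of earlier exposures, and the values $(a_l,\xi_l)$ of the current cases $l$. The final number of cases is $K^{(\ba)}$.
\item[(C2)] \textit{Consistency and exchangeability}: The actual statuses are those produced by $\ba=\bA$. Given $\XX$, the treatments are independent Bernoulli variables with probabilities $\pi_j=\pi_j(\XX)$, and are independent of $(U,\xi_1,\dots,\xi_N)$.
\end{itemize}

A \emph{mechanism} is a law for $U$ given $\XX$ together with a rule as in (C1). We consider two models.
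\begin{itemize}
\item The \emph{unrestricted model} has $\beta=1$ and contains all mechanisms.
\item The \emph{protective model} has $\beta\in(0,1]$ and contains the mechanisms that never use $T=\{1\}$. Thus the treatment never turns a harmless exposure into an infection.
\end{itemize}
Both allow any effect on infectiousness. Appendix~\ref{app:models} explains how epidemics on arbitrary networks fit (C1), and why leaky and all-or-nothing vaccines with efficacy between $0$ and $\beta$ fit the protective model. All results below hold for either model.

A \emph{policy} treats the members independently with specified probabilities $q_j=q_j(\XX)$. Writing $P_q$ and $E_q$ for probability and expectation under the policy, our targets are
\[
\psi_s=P_q(K\le s)\qquad\text{and}\qquad \mu=E_q[K].
\]
For example, $1-\psi_0$ is the probability that the pool is truly positive under the policy. Contrasts between policies include all spillover within the pool. The average treatment effect $\tau$ is the difference in $\mu/N$ between $q\equiv1$ and $q\equiv0$. Without interference, it is the estimand of \cite{maung}.

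\subsection{Truncated Weights for Estimating Treatment Effects}\label{sec:est}

The difficulty of the problem is governed by a domain in the complex plane:
\[
\Omega=\begin{cases}\{y:|y|<1\}&\text{in the protective model},\\
\{y:|y|<1,\ |1-y|<1\}&\text{in the unrestricted model}.\end{cases}
\]
For real $x\in\Omega$, let $\varphi_x$ be the conformal map of $\Omega$ onto the unit disc with $\varphi_x(x)=0$ and $\varphi_x'(x)>0$. It is real on the real axis. The pseudo-hyperbolic distance between real points of $\Omega$ is $\rho(x,y)=|\varphi_x(y)|$. In the two models it equals, respectively,
\begin{equation}\label{eq:rho}
\frac{|x-y|}{1-xy}\qquad\text{and}\qquad
\frac{|\sin(\alpha_x-\alpha_y)|}{\cos(\alpha_x+\alpha_y)},\quad\text{where }\alpha_x=\frac32\arctan\frac{2x-1}{\sqrt3}.
\end{equation}
We use the following conditions, with constants that do not depend on $N$.

\begin{itemize}
\item[(A1)] \textit{Positivity}: $\nu\le\pi_j\le1-\nu$ for all $j$, where $0<\nu\le1/2$.
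\item[(A2)] \textit{Interior policy}: $\beta q_j\in\Omega$ and $\rho(\beta\pi_j,\beta q_j)\le r$ for all $j$, where $0<r<1$.
\item[(A3)] \textit{An affected stratum}: There are $\pi^\circ\ne q^\circ$ and $\kappa\in(0,1]$ such that, with probability at least $\kappa$, a pool has at least $\kappa N$ members with $(\pi_j,q_j)=(\pi^\circ,q^\circ)$.
\end{itemize}

\begin{remark}
Given (A1), Condition (A2) holds in the unrestricted model whenever the $q_j$ are bounded away from $0$ and $1$. In the protective model with $\beta=1$ they need only be bounded away from $1$, so the policy of treating no one is allowed. With $\beta<1$, every policy satisfies (A2) with $r=\beta$. Condition (A3) is used only for lower bounds. It holds with $\kappa=1$ for a Bernoulli trial and a different constant target coverage.
\end{remark}

We first construct the weights. For complex $|w|<1$, define
\begin{equation}\label{eq:W}
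z_j(w)=\frac1\beta\,\varphi_{\beta\pi_j}^{-1}\Big(\frac wr\,\varphi_{\beta\pi_j}(\beta q_j)\Big),\qquad
W(w)=\prod_{j=1}^N\Big\{\frac{A_jz_j(w)}{\pi_j}+\frac{(1-A_j)(1-z_j(w))}{1-\pi_j}\Big\}.
\end{equation}
Then $z_j(0)=\pi_j$ and $z_j(r)=q_j$, so $W(r)$ is the usual product weight. We expand $W(w)=\sum_kW_kw^k$ and keep only
\[
W^{[d]}=\sum_{k=0}^dW_kr^k .
\]
This weight is real, and is computed by multiplying $N$ power series truncated at order $d$.

We next choose the test. Fix $R\in(r,1)$ and an integer $m\ge1$, and put
\[
\eta=\frac{\nu(1-R)}4,\qquad \Gamma=\frac3{\beta\eta},\qquad u_l=\frac{l}{4m\Gamma}\quad(l=0,\dots,m).
\]
Let $I_0,\dots,I_m$ be the Lagrange basis polynomials for the nodes $u_l$. Let $b_l$ be the sum of the coefficients of $1,u,\dots,u^s$ in $I_l(u)$, and write $\|b\|=\sum_l|b_l|$. In each pool, draw $l$ with probability $|b_l|/\|b\|$, leave out each member independently with probability $u_l$, and test the remaining specimens together. If $\widetilde Y^*$ is the result, set
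\[
Z=\|b\|\operatorname{sign}(b_l)\,\frac{S_e-\widetilde Y^*}{S_e+S_p-1}.
\]
For $s=0$ we always draw $l=0$, and this is the ordinary test of the whole pool. Our estimator averages over the pools:
\[
\widehat\psi_s=\frac1M\sum_{i=1}^MW_i^{[d]}Z_i .
\]

\begin{theorem}\label{thm:risk}
Assume (A1) and (A2), and let $C_0=8/(\beta^2\nu)$. For every mechanism in the model and all integers $s\ge0$ and $d,m\ge1$,
\begin{equation}\label{eq:risk}
\big\{E(\widehat\psi_s-\psi_s)^2\big\}^{1/2}\le
\frac{\Gamma^s(r/R)^{d+1}+2(4\Gamma)^s(2/3)^m}{1-r/R}
+\frac{2(4\Gamma)^s11^m}{S_e+S_p-1}\Big\{\frac{(d+1)e^d(1+C_0N/d)^d}{M}\Big\}^{1/2}.
\end{equation}
The first term bounds the bias and does not depend on $N$.
\end{theorem}

\subsection{The Number of Pools Required}\label{sec:opt}

Let $\Mone$ be the smallest number of pools for which some one-test procedure estimates $\psi_s$ to within $\eps$ with probability at least $2/3$, for every mechanism in the model. Define $\Mall$ in the same way for complete data. Procedures may be randomized, so $\Mall\le\Mone$. Write $L=\log(1/\eps)$. Our main result holds uniformly in the pool size, the outbreak size and the accuracy.

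\begin{theorem}\label{thm:main}
Assume (A1)--(A3). There are positive $c,C,\eps_0$, depending only on $\beta$, $S_e+S_p$ and the constants in these conditions, such that for all $0\le s<N$ and $0<\eps\le\eps_0$, with $t=s+L$,
\[
c\,t\log\Big(2+\frac Nt\Big)\le\log\Mall\le\log\Mone\le C\,t\log\Big(2+\frac Nt\Big).
\]
The upper bound does not need (A3), and is attained by $\widehat\psi_s$ with root mean squared error at most $\eps/2$.
\end{theorem}

Under these conditions and for fixed $s$, it follows that a uniformly consistent estimator exists as $M\to\infty$ if and only if $\log N=o(\log M)$. In contrast, the second moment of the product weight is exponential in $N$, and exceeds $M$ once $N$ is a large multiple of $\log M$.

We next identify the leading constant for large pools.

\begin{theorem}\label{thm:sharp}
Assume (A1)--(A3) with $\rho(\beta\pi^\circ,\beta q^\circ)=r$. If $\eps\to0$, $N/L\to\infty$ and $s=o(L)$, then both $\log\Mall$ and $\log\Mone$ equal
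\[
(1+o(1))\,\frac{L}{\log(1/r)}\,\log\frac NL .
\]
\end{theorem}

In this regime, neither retesting nor a perfect assay improves the leading term of the worst-case cost. Expected case counts follow by summation.

\begin{coro}\label{cor:mean}
Assume (A1)--(A3), fix $k_0>0$, and restrict the model to mechanisms with $P_q(K>k)\le e^{-k/k_0}$ for all integers $k\ge0$. For small $\eps$, the number $M$ of pools needed to estimate $\mu$ to within $\eps$ satisfies
\[
\log M\asymp L\log(2+N/L)
\]
uniformly in $N$, both with one test and with complete data. The upper bound does not need (A3). In particular, in the protective model with $\beta<1$, under (A1) and this tail bound for $q\equiv0$ and $q\equiv1$, one test in each of $(2+N/L)^{CL}$ pools estimates $\tau$ to within $\eps/N$.
\end{coro}

Neither the interior condition nor the restriction on outbreak sizes can simply be dropped.

\begin{theorem}\label{thm:limits}
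Assume (A1) and (A3), and allow complete data.
(i) If $\beta=1$ and $q^\circ=1$, then $\Mall\ge(\pi^\circ)^{-\kappa N}/3$ for all $s<N$ and $\eps<\kappa/2$.
(ii) Without a tail bound, estimating the attack rate $\mu/N$ to within $\kappa/8$ requires at least $e^{cN}$ pools, for some $c>0$ and all large $N$.
\end{theorem}

In observational studies the propensity scores must be estimated. The accuracy required of them is only polynomial in $N$ and $1/\eps$ for fixed $s$.

\begin{theorem}\label{thm:est}
Let $\widehat\pi_j$ be fitted on an independent sample, on which we condition. Suppose that they satisfy (A1) and (A2), and that $\max_j|\widehat\pi_j-\pi_j|\le\delta$ almost surely. There are $c,C>0$, depending only on $\beta,\nu,r,R$, such that if $N\delta\le c$, the estimator computed with $\widehat\pi_j$ has root mean squared error at most twice the right side of \eqref{eq:risk} plus $C(4\Gamma)^sN\delta$.
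\end{theorem}

\section{Analytical Examples}\label{sec:ex}

\subsection{Settings}

We take all $\pi_j$ equal to $\pi$ and all $q_j$ equal to $q$. Table~\ref{tab:r} gives the constant $r$ of Theorem~\ref{thm:sharp} for $\pi=1/2$. All numbers in this section are calculated from formulas, and no simulation is involved.

\begin{table}[h]
\centering
\caption{The constant $r$ when half of the members are treated on average}\label{tab:r}
\begin{tabular}{lccc}
\toprule
Model&$\beta$&Target coverage $q$&$r$\\
\midrule
Unrestricted&1&3/4&0.448\\
Protective&1&3/4&0.400\\
Protective&1&0&0.500\\
Protective&0.6&0&0.300\\
Protective&0.6&1&0.366\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Results}

Consider the third row with $s=0$, which asks how often a pool would be free of infection if nobody were treated. Theorem~\ref{thm:sharp} gives a cost of $(N/L)^{(1+o(1))\log_2(1/\eps)}$ pools. Let $e_1,e_2$ be the first two elementary symmetric polynomials in $2A_1-1,\dots,2A_N-1$. Here $z_j(w)=(1/2-w)/(1-w/2)$, and
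\[
W^{[1]}=1-\tfrac34e_1,\qquad W^{[2]}=1-\tfrac{15}{16}e_1+\tfrac9{16}e_2 .
\]
Given $(\XX,U)$, the event $K=0$ is either impossible or says that $k$ specified members are all treated. For $k=0$ there is no bias. For $k\ge1$ the biases are $2^{-k}(1-\frac34k)$ and $2^{-k}\{1-\frac{15}{16}k+\frac9{16}\binom k2\}$. Their absolute values are at most $5/32$ and $5/64$, whatever the pool size and mechanism. At $N=25$ the two weights have second moments $15.1$ and $117.9$, against $2^{25}\approx3.4\times10^7$ for the product weight.

The conformal map in \eqref{eq:W} is essential. The low-degree weights of \cite{cortez} correspond to moving from $\pi$ to $q$ along a straight line. For $q=0$ and $k\ge1$ as above, their bias at degree $d$ is
\[
\sum_{i=0}^d\binom ki\pi^{k-i}(-\pi)^i=(-1)^d\pi^k\binom{k-1}d .
\]
With $k=2d+1\le N$, this grows exponentially in $d$ whenever $\pi>1/2$. The bias of $W^{[d]}$ decreases exponentially for every $\pi\in(0,1)$.

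\section{Discussion}\label{sec:disc}

Under arbitrary interference, product weights pay a price that is exponential in the size of the pool. When interference is carried by infection, Theorem~\ref{thm:main} shows that for interior policies the exponent is set by the size of the outbreaks of interest and the accuracy sought, and depends on the pool size only logarithmically. Pooled tests suit this problem because a random subpool measures the generating function $u^K$, which is exactly the quantity that remains bounded at complex treatment probabilities.

The results have several limitations. They are worst-case statements about the logarithm of the number of pools. Retesting may still gain lower-order factors, and a correct parametric model may gain much more. We have not optimized the constants in \eqref{eq:risk}, which are large for $s\ge1$. The leading constant remains open when $s$ or $N$ is comparable to $\log(1/\eps)$. Finally, the policy is assumed to leave exposure from outside the pool unchanged. Transmission between pools, unmeasured confounding, and effects of an uninfected person's treatment on the behavior of others all lie outside our framework.

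\appendix

\section{Epidemic Models and Their Domains}\label{app:models}

Consider an epidemic on any contact network. Let $U$ list the outside contacts of each member, the contacts that each member would make after infection under either treatment, and the treatment values of the recipient for which each contact would transmit. Process the contacts in time order, breaking ties arbitrarily and skipping those that cannot transmit. The next contact with a non-case is determined by $U$ and by the infection times and treatments of the cases. Hence (C1) holds with $\beta=1$. Latent periods, recovery, and isolation in response to cases all fit this description.

For $\beta<1$, an all-or-nothing vaccine of efficacy $\beta'\le\beta$ protects member $j$ when $a_j\xi_j=1$ and a further Bernoulli$(\beta'/\beta)$ variable, included in $U$, equals one.

For a leaky vaccine, use the construction of Sellke \cite{sellke}, in which a member is infected when cumulative infection pressure passes an exponential threshold. The rate is $1$ without treatment and $\varrho\in[1-\beta,1]$ with it. Since $\varrho e^{-\varrho x}\ge(1-\beta)e^{-x}$, the treated threshold is a mixture. With weight $1-\beta$ it has the untreated law, and with weight $\beta$ it has survival function $\{e^{-\varrho x}-(1-\beta)e^{-x}\}/\beta\ge e^{-x}$. We can therefore include in $U$ two ordered thresholds for each member, the larger applying when $a_j\xi_j=1$. Passing the smaller is an exposure with $T=\{0\}$, and passing the larger is one with $T=\{0,1\}$.

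Finally we verify \eqref{eq:rho}. For the disc, $\varphi_x(y)=(y-x)/(1-xy)$. In the unrestricted model, $\Omega$ is bounded by two circular arcs through $1/2\pm i\sqrt3/2$. The map $y\mapsto\arctan\{(2y-1)/\sqrt3\}$ sends it onto the strip with real part in $(-\pi/6,\pi/6)$, so $y\mapsto\tan\alpha_y$ sends it onto the unit disc. Applying the first formula to $\tan\alpha_x$ and $\tan\alpha_y$ gives the second.

\section{Theoretical Results}\label{app:theory}

For $\bz\in\mathbb C^N$, define
\[
Q_{\bz}(k)=\sum_{\ba\in\{0,1\}^N}P(K^{(\ba)}=k\mid\XX)\prod_{j=1}^Nz_j^{a_j}(1-z_j)^{1-a_j}.
\]
For $\bz\in[0,1]^N$, this is the conditional law of $K$ under the policy $\bz$.

For the lower bounds, put $n=\lceil\kappa N\rceil$, $x_0=\beta\pi^\circ$, $x_1=\beta q^\circ$ and $\lambda=(x_0-x_1)^2/2$. Call a pool \emph{eligible} if it has $n$ members as in (A3), and call the first $n$ of them \emph{designated}. Let $\bv\in\{0,1\}^n$ list their values of $a_j\xi_j$, with mean $\bar v$. The coordinates of $\bv$ are independent Bernoulli$(x_0)$ in the data and Bernoulli$(x_1)$ under the policy. We write $E_0$ and $E_1$ for these two expectations. In all constructions, ineligible pools have no exposures, and random choices are part of $U$. To \emph{infect everyone} means to expose each non-case with $T=\{0,1\}$.

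The lemmas used below are stated and proved in Section~\ref{app:lemmas}.

\subsection{Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Given $l$ and the outbreak, the tested subset contains no case with probability $u_l^K$, where $0^0=1$. The variable $(S_e-\widetilde Y^*)/(S_e+S_p-1)$ is conditionally unbiased for the indicator of this event. Hence
\[
E[Z\mid\XX,\bA,K]=\sum_lb_lu_l^K=1\{K\le s\}+D(K),
\]
where $|D(k)|\le2(4\Gamma)^s(2/3)^m\Gamma^{-k}$ by Lemma~\ref{lem:test}. Also $1\{k\le s\}\le\Gamma^s\Gamma^{-k}$. By Lemma~\ref{lem:weights}, the analytic functions
\[
G(w)=E[W(w)1\{K\le s\}],\qquad \widetilde G(w)=E[W(w)D(K)]
\]
are bounded on $|w|\le R$ by $\Gamma^s$ and $2(4\Gamma)^s(2/3)^m$, respectively, and $G(r)=\psi_s$. In terms of their Taylor coefficients,
\[
E\widehat\psi_s-\psi_s=-\sum_{k>d}G_kr^k+\sum_{k\le d}\widetilde G_kr^k .
\]
Cauchy's estimate on $|w|=R$ bounds this by the first term of \eqref{eq:risk}. The variance of $\widehat\psi_s$ is at most $\|b\|^2E[(W^{[d]})^2]/\{M(S_e+S_p-1)^2\}$. Lemmas~\ref{lem:weights} and~\ref{lem:test} bound its square root by the second term.
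\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\Phi(x)=x\log(2+N/x)$.

\emph{Upper bound.} Take $R=(1+r)/2$ and $d=m=\lceil C_1t\rceil$. For a large constant $C_1\ge1$, the first term of \eqref{eq:risk} is at most $\eps/4$. The second is at most $\eps/4$ for some $M$ with
\begin{equation}\label{eq:M}
\log M\le d\log(1+C_0N/d)+O(s+m+d+L).
\end{equation}
The right side is $O(\Phi(t))$. The root mean squared error is at most $\eps/2$, so the error is at most $\eps$ with probability at least $3/4$.

\emph{Lower bound.} We have $\Phi(t)\le2\Phi(\max\{s,L\})$. By the choice of $\eps_0$, we may assume that $L$ exceeds any given constant.

We first show that $\log\Mall\ge c\,\Phi(L)$. Let an eligible pool have no exposure with probability $f_\pm=1/2\pm2\eps/\{\kappa(1-x_1)\}$, and otherwise infect everyone. Here $x_1<1$ by (A2). Lemma~\ref{lem:two} gives $\Mall\ge c\eps^{-2}$, so $\log\Mall\ge L$. This suffices when $N\le C_2L$, for any constant $C_2$.

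When $N>C_2L$, apply Lemma~\ref{lem:acc} with $r_1=\rho(x_0,x_1)/2$ and $d=2\lfloor c_2L\rfloor$. For small $c_2$ and large $L$ we have $2\le d\le L$ and $c_1r_1^d>2\eps$. For large $C_2$ we have $n\ge n_1$ and $\nu^2n/d\ge\nu^2\kappa N/L\ge(2+N/L)^{1/2}$. Hence
\[
\log\Mall\ge(d/2)\log(2+N/L)-\log24\ge c\,\Phi(L).
\]

It remains to show that $\log\Mall\ge c\,\Phi(s)$ when $s>L$. Apply Lemma~\ref{lem:size} with $h=\lceil\kappa s\rceil$, which lies between $h_0$ and $\min\{s,n\}$. Since $n/h\ge\max\{1,\kappa N/s\}$,
\[
\log\Mall\ge h\{\lambda+\theta\log(n/h)\}-\log24\ge c\,\Phi(s).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Fix $R\in(r,1)$. Since $s=o(L)$, the first term of \eqref{eq:risk} is at most $\eps/4$ for some $d=(1+o(1))L/\log(R/r)$ and $m=O(L)$. As $N/L\to\infty$, \eqref{eq:M} gives
\[
\log\Mone\le(1+o(1))\frac L{\log(R/r)}\log\frac NL .
\]
Now fix $r_1\in(0,r)$, and apply Lemma~\ref{lem:acc} with the largest even $d$ such that $c_1r_1^d>2\eps$. Then $d=(1+o(1))L/\log(1/r_1)$, and
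\[
\log\Mall\ge d\log\frac{\nu^2\kappa N}d-\log24=(1+o(1))\frac L{\log(1/r_1)}\log\frac NL .
\]
Let $R\uparrow1$ and $r_1\uparrow r$, and recall that $\Mall\le\Mone$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
We have $\mu=\sum_{s\ge0}(1-\psi_s)$. For $S=\lceil CL\rceil$ with $C$ large, the terms with $s>S$ sum to at most $\eps/4$. Terms with $s\ge N$ vanish. Estimate each remaining $\psi_s$ from its own batch of pools, with root mean squared error at most $\eps/\{4(S+1)\}$. Theorem~\ref{thm:main} applies to each with $t=O(L)$, which gives the upper bound. For $\tau$, do this for both policies with $\eps/2$ in place of $\eps$. Condition (A2) holds for both because $\beta<1$.

For the lower bound it suffices to treat the protective model, since for $\beta=1$ it is contained in the unrestricted model. We modify the two constructions that gave $c\,\Phi(L)$ above. Wherever everyone was infected after a first case, we stop at that case. Wherever everyone was infected at the outset, we expose the designated members in random order with $T=\{0\}$ and stop at the first case, if any. Then $K\le1$, so the tail bound holds and $\mu=1-\psi_0$.

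If $\bar v<1$, the probability of no case is still $f_\pm(\bv)$, and by symmetry a case is uniformly distributed among the designated members with $v_j=0$. If $\bar v=1$, neither mechanism has a case. The divergence bound in the proof of Lemma~\ref{lem:two} therefore still holds, and the values of $\mu$ differ by at least $\kappa E_1[(f_+-f_-)1\{\bar v<1\}]$. For the constant $f_\pm$, this is at least $4\eps$. In the proof of Lemma~\ref{lem:acc}, apply Jensen's inequality to $B(\bar v)1\{\bar v<1\}$, whose mean still tends to $B(x_1)$ because $x_1<1$. The rest of the argument is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
If two targets differ by more than twice the allowed error, a successful estimator forces the two laws of the data to be at total variation distance at least $1/3$. That distance is at most $M$ times the distance for one pool.

(i) One mechanism infects everyone. The other exposes the designated members with $T=\{0\}$ and infects everyone as soon as a case occurs. They differ only when all designated members are treated. Thus the values of $\psi_s$ differ by at least $\kappa$, while the distance for one pool is at most $(\pi^\circ)^n$.

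(ii) Both mechanisms expose $h=\lfloor n/2\rfloor$ designated members with $T=\{0\}$, which reveals their $v_j$. The first then stops. The second infects everyone if the mean of these $v_j$ is closer to $x_1$ than to $x_0$, and otherwise stops. By Hoeffding's inequality, the distance for one pool is at most $e^{-\lambda h}$. The attack rates under the policy differ by at least $\kappa(1-e^{-\lambda h})/2$, which exceeds $\kappa/4$ for large $N$. Hence $M\ge e^{\lambda h}/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Construct $z_j(w)$ and $W(w)$ from $\widehat\pi_j$. Put $g(k)=\sum_lb_lu_l^k$ and $F(\bz)=\sum_kg(k)Q_{\bz}(k)$. By Lemma~\ref{lem:test}, $|g(k)|\le3(4\Gamma)^s\Gamma^{-k}$. Fix $|w|\le R$ and write $\bz=\bz(w)$.

If treatments were drawn from $\widehat\pi_j$, the target would be unchanged, Theorem~\ref{thm:risk} would apply, and $E[W(w)g(K)\mid\XX]$ would equal $F(\bz)$. Under the true law it equals $F(\bz')\prod_j\omega_j$, where
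\[
\omega_j=\frac{z_j\pi_j}{\widehat\pi_j}+\frac{(1-z_j)(1-\pi_j)}{1-\widehat\pi_j},\qquad z_j'=\frac{z_j\pi_j}{\widehat\pi_j\omega_j}.
\]
Since $|z_j|\le1/\beta$, for $N\delta\le c$ we have $|\prod_j\omega_j-1|\le CN\delta$ and $\max_j|z_j'-z_j|\le C\delta<\eta$. By \eqref{eq:margin} and Lemma~\ref{lem:tree}, $|F|\le3(4\Gamma)^s$ on the polydisc of radius $\eta$ about $\bz$. The Schwarz lemma on the complex line through $\bz$ and $\bz'$ gives $|F(\bz')-F(\bz)|\le C(4\Gamma)^s\delta$.

The two versions of $E[W(w)g(K)]$ therefore differ by at most $C(4\Gamma)^sN\delta$ on $|w|\le R$. By Cauchy's estimate, the same holds for the two means of the estimator, with a larger $C$. Finally, the likelihood ratio of the true to the fitted treatment law is at most $(1+\delta/\nu)^N\le4$ for small $c$. So the bound on the standard deviation at most doubles.
\end{proof}

\subsection{Lemmas}\label{app:lemmas}

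\begin{lemma}\label{lem:tree}
Suppose that $|\beta z_j|\le1-\eta$ for all $j$ and, in the unrestricted model, also $|1-z_j|\le1-\eta$. Then every mechanism in the model satisfies
\[
\sum_{k=0}^N\Gamma^{-k}|Q_{\bz}(k)|\le1 .
\]
\end{lemma}

\begin{proof}
Fix $(\XX,U)$. Give the state $(a_j,\xi_j)$ of member $j$ the complex weight
\[
z_j^{a_j}(1-z_j)^{1-a_j}\beta^{\xi_j}(1-\beta)^{1-\xi_j},
\]
discarding the states with $\xi_j=0$ if $\beta=1$. These weights sum to $1$, and their moduli sum to $|z_j|+|1-z_j|\le3/\beta$.

Run the outbreak as a decision tree that branches on the state of a member at that member's first exposure. By (C1), the states met so far determine the next exposure, so the tree is well defined. Later exposures of the same member cause no branching, and the depth is at most $N$. The weight of a leaf is the product of the weights along its path. This is the total weight of the state vectors reaching it, because each unexposed member contributes a factor $1$.

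At each node, at most one state escapes the exposure. For $T=\{0\}$ it is $(1,1)$, of weight $\beta z_j$. For $T=\{1\}$, which occurs only in the unrestricted model, it is $(0,1)$, of weight $1-z_j$. For $T=\{0,1\}$ there is none. Multiply the weight of every other branch by $\Gamma^{-1}$. The moduli at each node then sum to at most
\[
(1-\eta)+\frac3{\beta\Gamma}=1 .
\]
By induction on the depth, the moduli of the modified leaf weights sum to at most $1$. Each modified branch creates a case, so a leaf with $K$ cases has at most $K$ of them on its path. Hence
\[
\sum_{\text{leaves}}|\text{weight}|\,\Gamma^{-K}\le1 .
\]
Group the leaves by $K$ and average over $U$ given $\XX$.
\end{proof}

\begin{lemma}\label{lem:weights}
Assume (A1) and (A2).
(i) If $|g(k)|\le H\Gamma^{-k}$ for $0\le k\le N$, then $E[W(w)g(K)]$ is analytic for $|w|<1$, is bounded by $H$ for $|w|\le R$, and equals $E_q[g(K)]$ at $w=r$.
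(ii) For $d\ge1$, $E[(W^{[d]})^2]\le(d+1)e^d(1+C_0N/d)^d$.
\end{lemma}

\begin{proof}
(i) For fixed $N$, $W(w)$ is analytic and uniformly bounded on the unit disc. Its expectation against $g(K)$ is therefore analytic and can be taken coefficient by coefficient. By (C2),
\[
E[W(w)g(K)\mid\XX]=\sum_kg(k)Q_{\bz(w)}(k),
\]
which gives the value at $w=r$. The function $\beta z_j$ maps the unit disc into itself and has value $x=\beta\pi_j\le1-\nu$ at $0$. For $|w|\le R$, the Schwarz--Pick inequality gives
\begin{equation}\label{eq:margin}
|\beta z_j(w)|\le\frac{x+R}{1+xR}=1-\frac{(1-x)(1-R)}{1+xR}\le1-2\eta .
\end{equation}
In the unrestricted model, the same argument gives $|1-z_j(w)|\le1-2\eta$. Lemma~\ref{lem:tree} now gives the bound.

(ii) The Schwarz lemma gives $|z_j(w)-\pi_j|\le2|w|/\beta$. Since the treatments are conditionally independent and $\pi_j(1-\pi_j)\ge\nu/2$,
\[
E[|W(w)|^2\mid\XX]=\prod_j\Big\{1+\frac{|z_j(w)-\pi_j|^2}{\pi_j(1-\pi_j)}\Big\}\le\exp(C_0N|w|^2).
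\]
For $0<y<1$, Parseval's identity on $|w|=y$ yields $\sum_kE[W_k^2]y^{2k}\le\exp(C_0Ny^2)$. By Cauchy--Schwarz, $E[(W^{[d]})^2]\le(d+1)y^{-2d}\exp(C_0Ny^2)$. Take $y^2=d/(d+C_0N)$.
\end{proof}

\begin{lemma}\label{lem:test}
We have $1\le\|b\|\le2(4\Gamma)^s11^m$, and for every integer $k\ge0$,
\[
\Big|\sum_{l=0}^mb_lu_l^k-1\{k\le s\}\Big|\le2(4\Gamma)^s(2/3)^m\Gamma^{-k}.
\]
\end{lemma}

\begin{proof}
Put $x=1/\Gamma$. For a polynomial $f$, let $Jf$ be the sum of its coefficients of order at most $s$. By Cauchy's estimate, $|Jf|\le2(4\Gamma)^s\max_{|u|=x/4}|f(u)|$. On this circle $|u-u_l|\le x/2$, so
\[
|I_l(u)|\le\frac{(2m)^m}{l!(m-l)!},\qquad\text{and}\qquad\sum_l\frac{(2m)^m}{l!(m-l)!}=\frac{(4m)^m}{m!}\le(4e)^m\le11^m .
\]
Since $b_l=JI_l$ and $\sum_lb_l=J1=1$, the first claim follows.

Hermite's formula for the interpolation error is
\[
u^k-\sum_lu_l^kI_l(u)=\frac1{2\pi i}\oint_{|\zeta|=x}\frac{\zeta^k}{\zeta-u}\prod_{l=0}^m\frac{u-u_l}{\zeta-u_l}\,d\zeta .
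\]
For $|u|=x/4$, the right side has modulus at most $\frac43(2/3)^{m+1}x^k\le(2/3)^mx^k$. Apply $J$ and use $Ju^k=1\{k\le s\}$.
\end{proof}

\begin{lemma}\label{lem:two}
Assume (A3) and $s<N$. Suppose that two mechanisms in the model behave as follows in an eligible pool, given its covariates, treatments and $\xi_1,\dots,\xi_N$. With probability $f_\pm(\bv)\in[1/4,3/4]$ there are at most $s$ cases, and the set of cases then has the same law under both mechanisms. Otherwise everyone is infected. If $\kappa E_1[f_+-f_-]>2\eps$, then
\[
\Mall\ge\frac1{24\,E_0[(f_+-f_-)^2]} .
\]
\end{lemma}

\begin{proof}
The two values of $\psi_s$ differ by more than $2\eps$. A successful estimator thus forces total variation distance at least $1/3$ between the laws of the data. By Pinsker's inequality, their Kullback--Leibler divergence is at least $2/9$.

Revealing the $\xi_j$ can only increase this divergence. The covariates, treatments and $\xi_j$ have the same law under both mechanisms. Given them, the divergence in an eligible pool is that between Bernoulli$(f_+)$ and Bernoulli$(f_-)$, which is at most $(f_+-f_-)^2/\{f_-(1-f_-)\}\le\frac{16}3(f_+-f_-)^2$. Hence $\frac{16}3ME_0[(f_+-f_-)^2]\ge\frac29$.
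\end{proof}

\begin{lemma}\label{lem:acc}
Assume (A1)--(A3) and let $0<r_1<\rho(x_0,x_1)$. There are $c_1>0$ and $n_1$, not depending on $N,s,\eps$, such that for $n\ge n_1$, $s<N$ and every even $d\ge2$ with $c_1r_1^d>2\eps$,
\[
\Mall\ge\frac1{24}\Big(\frac{\nu^2n}d\Big)^d .
\]
\end{lemma}

\begin{proof}
Choose $\gamma\in(0,1)$ so small that
\[
B(y)=\varphi_{x_0}\big(\gamma x_0+(1-\gamma)y\big)
\]
satisfies $|B(x_1)|>r_1$. Let $\Omega'=\{|y|\le1+\gamma\nu\}$, intersected in the unrestricted model with $\{|1-y|\le1+\gamma\nu\}$. Since $\gamma(1-\nu)+(1-\gamma)(1+\gamma\nu)<1$, the argument of $\varphi_{x_0}$ lies in $\Omega$ for all $y\in\Omega'$. So $B$ is analytic near $\Omega'$, with $|B|<1$ there, and is real on $[0,1]$.

\emph{Expansion.} For $y\in[0,1]$, apply Cauchy's formula to $B^d$ on the boundary of $\Omega'$. On the part where $|\zeta|=1+\gamma\nu$, use $(\zeta-y)^{-1}=\sum_ky^k\zeta^{-k-1}$. On the other part, if present, use $(\zeta-y)^{-1}=-\sum_k(1-y)^k(1-\zeta)^{-k-1}$. In each series the $k$th integrated coefficient has modulus at most $(1+\gamma\nu)^{-k}$, and these bounds sum to at most $2/(\gamma\nu)$. Taking real parts, we obtain
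\[
\frac{\gamma\nu}4B(y)^d=\sum_{k\ge0}p_ky^k+\sum_{k\ge0}p_k'(1-y)^k,\qquad\sum_k(|p_k|+|p_k'|)\le1,
\]
with real coefficients. All $p_k'$ vanish in the protective model.

\emph{Mechanisms.} Write $(p)_\pm=\max\{\pm p,0\}$. Mechanism $\pm$ does one of the following.
\begin{itemize}
\item With probability $1/4$, it makes no exposure.
\item With probability $(p_k)_\pm/2$, it draws $k$ designated members uniformly with replacement and exposes them in turn with $T=\{0\}$. If a case occurs, it infects everyone.
\item With probability $(p_k')_\pm/2$, it does the same with $T=\{1\}$.
\item With the remaining probability, it infects everyone at the outset.
\end{itemize}
Both mechanisms are in the model. The probability of no case is
\[
f_\pm(\bv)=\frac14+\frac12\sum_k\big\{(p_k)_\pm\bar v^k+(p_k')_\pm(1-\bar v)^k\big\}\in\Big[\frac14,\frac34\Big],
\qquad f_+-f_-=\frac{\gamma\nu}8B(\bar v)^d .
\]

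\emph{Separation.} As $n\to\infty$, $E_1B(\bar v)\to B(x_1)$. Choose $n_1$ so that $|E_1B(\bar v)|\ge r_1$ for $n\ge n_1$. Since $d$ is even, Jensen's inequality gives $\kappa E_1[f_+-f_-]\ge c_1r_1^d$, with $c_1=\kappa\gamma\nu/8$.

\emph{Divergence.} The domain $\Omega$ contains the open disc of radius $\nu$ about $x_0$. The Schwarz lemma and $|B|<1$ therefore give $|B(y)|\le|y-x_0|/\nu$ on $[0,1]$. Integrating Hoeffding's bound $2e^{-2ny^2}$ for the tail of $|\bar v-x_0|$ gives $E_0|\bar v-x_0|^{2d}\le2\,d!/(2n)^d\le(d/n)^d$. Hence $E_0[(f_+-f_-)^2]\le\{d/(\nu^2n)\}^d$, and Lemma~\ref{lem:two} applies.
\end{proof}

\begin{lemma}\label{lem:size}
Assume (A1) and (A3). There are $\theta>0$ and $h_0$, not depending on $N,s,\eps$, such that for $s<N$, $\eps\le\kappa/16$ and every integer $h$ with $h_0\le h\le\min\{s,n\}$,
\[
\Mall\ge\frac1{24}\,e^{\lambda h}\Big(\frac nh\Big)^{\theta h}.
\]
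\end{lemma}

\begin{proof}
On $\{0,1\}^h$, let $g_0$ indicate that the mean of the coordinates is closer to $x_1$ than to $x_0$. By Hoeffding's inequality, $E_0g_0\le e^{-\lambda h}$ and $E_1g_0\ge1-e^{-\lambda h}$. The functions
\[
\chi_S(\bv)=\prod_{j\in S}\frac{v_j-x_0}{\sqrt{x_0(1-x_0)}}
\]
form an orthonormal basis under $E_0$, and $\chi_S^2\le(\beta\nu)^{-|S|}$. Let $\Pi$ be the orthogonal projection onto the span of those with $|S|\le\theta h$. By Cauchy--Schwarz,
\[
\max|\Pi g_0|^2\le e^{-\lambda h}\sum_{k\le\theta h}\binom hk(\beta\nu)^{-k}\le e^{-\lambda h}\Big(\frac e{\theta\beta\nu}\Big)^{\theta h}.
\]
Fix $\theta\in(0,1)$ so small that this is at most $e^{-\lambda h/2}$. Then choose $h_0$ so that $\max|\Pi g_0|\le1/8$ and $E_1g_0\ge7/8$ for $h\ge h_0$. The symmetric function $g=g_0-\Pi g_0$ satisfies
\[
|g|\le\tfrac98,\qquad E_1g\ge\tfrac34,\qquad E_0g^2\le e^{-\lambda h},\qquad g=\sum_{k>\theta h}\widehat g_k\sum_{|S|=k}\chi_S .
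\]

Mechanism $\pm$ orders the designated members at random and exposes the first $h$ with $T=\{0\}$. The results reveal their values $v_j$, at which it evaluates $g$. With probability $1/2\pm g/8$, it continues down the order with $T=\{0\}$ until there are $h$ cases or no designated member remains, and then stops. Otherwise it infects everyone. Both mechanisms are protective.

On the first alternative, symmetry shows that the cases form a uniformly random subset of $\{j:v_j=0\}$, of size $\min\{h,n(1-\bar v)\}\le s$. This law is the same for both signs. The first alternative has probability $f_\pm=1/2\pm\bar g/8\in[1/4,3/4]$, where $\bar g(\bv)$ is the average of $g$ over all $h$-subsets of the designated members. Thus $\kappa E_1[f_+-f_-]\ge3\kappa/16>2\eps$.

A fixed set of size $k$ lies in a random $h$-subset with probability $\binom hk/\binom nk\le(h/n)^k$. Therefore
\[
E_0\bar g^2=\sum_{k>\theta h}\widehat g_k^{\,2}\,\frac{\binom hk^2}{\binom nk}\le\Big(\frac hn\Big)^{\theta h}E_0g^2\le\Big(\frac hn\Big)^{\theta h}e^{-\lambda h}.
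\]
Since $|f_+-f_-|\le|\bar g|$, Lemma~\ref{lem:two} completes the proof.
\end{proof}

\end{document}
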